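\documentclass[12pt]{article}
\usepackage{amsfonts,mathtools,amsthm,bbm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Strict Dominance: How Far (KD-)CART Can Be Improved for Subpopulation Targeting with Many Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A targeting policy strictly dominates CART if it corrects some of CART's decisions and spoils none. Wang, Jiao and Wang show that, with one feature, moving the final split can achieve this. We determine how far this guarantee extends to $d$ independent features. For every smooth latent probability with nonvanishing partial derivatives, a sufficiently deep CART tree cannot be strictly dominated by regrowing fewer than $d/3$ levels, and $d/3$ is sharp. Correcting a fixed share of CART's errors without harm requires $\frac d2\log_2 d-O(d)$ levels, and $\frac d2\log_2 d+O(d)$ levels suffice on average over the targeting threshold. For linear latent probabilities we find the asymptotically exact price among all trees. Correcting half of the errors without harm multiplies the number of leaves by about $(3.5\sqrt d)^d$, whereas about $2^d$ suffices if harm is allowed. One formula, involving the Cram\'er transform of the uniform distribution, gives the price at every vanishing tolerance for harm.
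\end{abstract}

\section{Introduction}
A policymaker wants to reach everyone whose probability $\eta(x)=\pr(Y=1|X=x)$ of a binary event exceeds a threshold $c$. A common approach is to fit a Classification and Regression Tree (CART) and target the leaves whose mean exceeds $c$. \citet{wang} name this task Latent Probability Classification (LPC). They judge a replacement for CART by \emph{strict dominance}: it must correct some of CART's mistakes and make no new ones. For one feature, they give conditions under which their Maximizing Distance Final Split (MDFS) and Penalized Final Split (PFS) meet this standard. They then apply these methods to the last level of trees with many features, and evaluate them against the full $\eta(X)$. We ask whether any method can keep the guarantee in that setting, and what it must pay.

\textbf{A toy example}: Let $X\sim{\rm Unif}[0,1]^2$, $\eta(x)=(x_1+x_2)/2$ and $c=0.6$. CART of depth two splits at $x_1=0.5$, then at $x_2=0.5$, and targets the upper right quadrant. In both final splitting nodes, the probability of $Y=1$ given $x_2$ intersects $c$ exactly once, as MDFS requires. MDFS moves the two splits to $x_2=0.95$ and $x_2=0.45$, and so targets two additional strips. This lowers the misclassification rate. However, 45\% of the people in these strips have $\eta(x)<c$, and CART had treated them correctly.

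No other final split avoids such harm. Within a quadrant, a new final split changes decisions on strips of full width or full height. In the three untargeted quadrants, every such strip reaches points with $x_1+x_2<1.2$. In the targeted quadrant, every such strip reaches points with $x_1+x_2>1.2$.

\textbf{Why dominance is expensive}: Suppose each of $d$ features moves $\eta$ by $w$ across a leaf. The standard deviation of $\eta$ in the leaf is of order $w\sqrt d$, so this is how far CART's typical mistakes are from $c$. The \emph{range} of $\eta$ in the leaf is $wd$. A box can be relabeled without harm only if its whole range is on one side of $c$. This suggests that every side must shrink by a factor $\sqrt d$, at a cost of $d^{d/2}$ leaves. We prove that no choice of shapes or splits avoids this cost.

\textbf{Extending to knowledge distillation}: KD-CART fits CART to a teacher's estimate of $\eta$. Our lower bounds hold even when $\eta$ is known, so a better teacher or a larger sample does not remove them.

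\textbf{Summary of contributions}: Section \ref{sec:setup} formulates strict dominance with many features. Section \ref{sec:levels} shows that dominance requires $d/3$ regrown levels, and that a substantial harmless gain requires about $\frac d2\log_2d$. Section \ref{sec:exact} allows arbitrary trees and a small amount of harm, and gives the exact price for linear $\eta$.

\section{Related literature}

\textbf{Final splits for policy targeting}: The closest work is \citet{wang}, from which we take the LPC problem and the notion of dominance. \citet{li} apply MDFS to hospital closures and analyze a one-split linear model. The guarantees in both papers concern groups that share a value of the splitting feature, with all other features averaged out. We do not contradict them. We show what it costs to give the same guarantee conditionally on all features.

\textbf{Size and accuracy of trees}: \citet{tan} prove squared-error lower bounds for trees on additive models. They bound the volume of an accurate cell and then count cells, and we borrow this counting idea. \citet{blanc} compare the sizes of greedy and optimal trees, and \citet{xu} give oracle inequalities for optimal trees. These papers measure aggregate error, in which a corrected decision offsets a spoiled one. The factor $d^{d/2}$ comes on top of the cost of reducing aggregate error.

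\textbf{Backward compatibility}: What we call harm is known as a negative flip in work on model updates \citep{yan,trauble}. \citet{suzuki} modifies CART to keep its explanations compatible with an earlier tree. These works design update procedures. We bound the size of the model that any procedure must output.

\section{Preliminaries: many-feature LPC}\label{sec:setup}
Let $X\sim{\rm Unif}[0,1]^d$ with $d\ge2$. A \emph{box} is a product of intervals of positive length. A \emph{policy} is a map $\pi:[0,1]^d\to\{0,1\}$, and the ideal policy is $\pi^*=\mathbbm 1\{\eta>c\}$.

We study CART at the population level. In each node it picks the feature and split that minimize the weighted variance of $Y$ in the two children. Equivalently, it maximizes $t(1-t)(\mu_R-\mu_L)^2$, where $t$ is the share of the node sent left and $\mu_L,\mu_R$ are the child means. Ties go to the smallest feature index, then the smallest $t$. KD-CART with an exact teacher maximizes the same quantity, so every result below covers it. The policy $\pi_m$ targets the leaves of the depth-$m$ tree whose mean exceeds $c$. Its error is $R_m=\pr(\pi_m\ne\pi^*)$.

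\subsection{Benefit, harm and strict dominance}
\begin{definition}[Strict dominance]
The \textbf{benefit} and \textbf{harm} of a policy $\pi$ are
\[
B(\pi)=\pr(\pi_m\ne\pi^*,\ \pi=\pi^*),\qquad H(\pi)=\pr(\pi_m=\pi^*,\ \pi\ne\pi^*).
\]
The policy \textbf{strictly dominates} CART if $H(\pi)=0<B(\pi)$.
\end{definition}
With one feature and one split, this is the definition of \citet{wang} up to null sets. The ratio $B/R_m$ is the share of CART's errors that are corrected. We call $H/(B+H)$ the \emph{harm rate}. It is the share of changed decisions that are changed for the worse.

\subsection{(KD-)CART leaves are regular}
\begin{assumption}[Every feature matters]\label{ass}
$\eta$ is continuously differentiable on $[0,1]^d$, and none of its partial derivatives vanishes anywhere.
\end{assumption}
We discuss this assumption in Section \ref{sec:plaus}. Call a box with sides $h_1,\dots,h_d$ \emph{$\kappa$-regular} if there is $w>0$ such that
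\[
w\le h_j|\partial_j\eta(x)|\le\kappa w\qquad\text{for all $j$ and all $x$ in the box.}
\]

\begin{lemma}\label{lem:regular}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] For every $\kappa>2$ and all sufficiently large $m$, every node at depth $m$ is $\kappa$-regular. If $\eta$ is linear, this also holds for $\kappa=2$.
\item[(b)] If $a\le|\partial_j\eta|\le\kappa_0a$ on $[0,1]^d$ for all $j$, then every node at every depth is $4\kappa_0^4$-regular.
\end{enumerate}
\end{lemma}
In words, CART keeps splitting the feature that matters most, until all features matter about equally within a leaf. Appendix \ref{app} contains all proofs.

\section{Regrowing the final levels}\label{sec:levels}
An \emph{$r$-level modification} of CART replaces the subtrees at any set of disjoint nodes, possibly leaves, by arbitrary trees of depth at most $r$. Features, split points and labels are all free. MDFS and PFS are $1$-level modifications.

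\subsection{Final splits cannot dominate CART}
\begin{theorem}\label{thm:none}
Let Assumption \ref{ass} hold and let every leaf be $\kappa$-regular. If $r\le d/(\kappa+1)$, then for every $c$, every $r$-level modification that changes decisions on a set of positive measure has $H>0$.
\end{theorem}

\begin{corollary}\label{cor:third}
Under Assumption \ref{ass}, for all sufficiently large $m$ and every $c$, no $r$-level modification with $r<d/3$ strictly dominates CART. For linear $\eta$ this holds for $r\le d/3$. Conversely, if $r>d/3$ and $\eta(x)=\sum_jx_j/d$, then at infinitely many depths there is a threshold for which some $r$-level modification strictly dominates CART.
\end{corollary}
Thus, with four or more features, no final split criterion can dominate a deep CART tree. For linear $\eta$ and large $d$, the failure is almost as large as for a coin toss.

\begin{remark}\label{rem:coin}
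If $\eta$ is linear and the leaves are $2$-regular, every $r$-level modification with $r<d$ and $B+H>0$ has harm rate at least $\frac12-r\sqrt{2/(d-r)}$.
\end{remark}

\subsection{The number of levels needed for a substantial gain}
Past $d/3$ levels dominance becomes possible, but the gain is at first exponentially small in $d$.

\begin{theorem}\label{thm:levels}
Let Assumption \ref{ass} hold and let every leaf be $\kappa$-regular.
\begin{enumerate}
\item[(a)] For every $c$, every $r$-level modification with $H=0$ satisfies
\[
B\le 3\exp\left(-\frac{d}{280\,\kappa^4\,4^{r/d}}\right)R_m .
\]
\item[(b)] If $r$ is a multiple of $d$, there are $r$-level modifications with $H=0$, one for each $c$, such that
\[
\int_0^1B\,dc\ \ge\ \left(1-\frac{6\kappa\sqrt d}{2^{r/d}}\right)\int_0^1R_m\,dc .
\]
\end{enumerate}
\end{theorem}
Both bounds are governed by $d/4^{r/d}$. By Lemma \ref{lem:regular} we may take $\kappa=3$ in deep trees. The corrected share therefore passes from near zero to near one at
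\[
r=\tfrac d2\log_2d\pm O(d),
\]
with constants that do not depend on $\eta$. The proof of (a) has two steps. Isoperimetry shows that few errors are far from $c$. A volume bound then shows that a harmless box holds very few of the errors that are close to $c$.

\subsection{Plausibility of Assumption \ref{ass}}\label{sec:plaus}
\textbf{Monotonicity} is the favorable case for final splits. In every node and along every feature, the conditional probability of $Y=1$ intersects $c$ at most once. The lower bounds are therefore not caused by multiple intersections. They also hold for \emph{every} $\eta$ in the class, not only for a worst case.

\textbf{Uniform $X$} covers independent continuous features after a quantile transformation, with Assumption \ref{ass} imposed on the transformed $\eta$. We do not treat dependent features.

\section{The exact price among all trees}\label{sec:exact}
One might hope to escape Theorem \ref{thm:levels} by discarding CART's splits altogether, or by accepting a little harm. We now allow both. Let $\eta$ be linear with nonzero slopes $a_1,\dots,a_d$.

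\subsection{Matching upper and lower bounds}
Let $n_m(\alpha,\epsilon)$ be the smallest number of leaves of an axis-aligned tree whose policy has $B\ge\alpha R_m$ and harm rate at most $\epsilon$. We compare it with $N_m$, the number of leaves of CART when growth stops at depth $m$ or as soon as $\eta-c$ does not change sign in a node. Stopping in this way leaves $\pi_m$ unchanged.

The answer involves three quantities.
\begin{itemize}
\item Let $\psi(z)=\ep(G-z)_+$ for a standard normal $G$. Define $z_\alpha>0$ by $\psi(z_\alpha)=\alpha\psi(0)$. For example, $z_{1/2}\approx0.495$.
\item Let $\Lambda(\lambda)=\log(\sinh\lambda/\lambda)$, and let $I(x)=\sup_{\lambda\ge0}\{\lambda x-\Lambda(\lambda)\}$ be the Cram\'er transform of ${\rm Unif}[-1,1]$. It is convex, increases from $0$ to $\infty$ on $[0,1)$, and satisfies $I(x)\sim3x^2/2$ at $0$. Given a tolerance $\epsilon_d$, define $\xi_d$ by $d\,I(\xi_d)=\log(1/\epsilon_d)$, with $\xi_d=1$ if $\epsilon_d=0$.
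\item All nodes at depth $m$ have the same sides $h_j$. Let $\gamma_m$ be the quadratic mean of the numbers $|a_j|h_j$ divided by their geometric mean. In deep trees $1\le\gamma_m\le2$. If the slopes are equal and $d$ divides $m$, then $\gamma_m=1$.
\end{itemize}

\begin{theorem}\label{thm:exact}
Fix $\alpha\in(0,1)$. For each $d$, take any linear $\eta$ with nonzero slopes, any $c\in(\min\eta,\max\eta)$ and any $\epsilon_d\in[0,1/2]$, with $\epsilon_d\to0$. There are depths $m_0(d)$ such that, as $d\to\infty$ and uniformly over $m\ge m_0(d)$,
\[
\frac{n_m(\alpha,\epsilon_d)}{N_m}=\left((1+o(1))\,\frac{\sqrt{3d}\;\xi_d}{\gamma_m\,z_\alpha}\right)^{d}.
\]
The lower bound holds for every partition into boxes, whether or not it comes from a tree.
\end{theorem}
The upper bound refines CART's leaves by a grid and relabels the cells whose mean is safely past $c$. The lower bound is harder, because a competing leaf may be long, thin and spread over many CART leaves. We first use a monotonicity theorem of \citet{efron} to remove CART's partition from the problem. We then show that each competing leaf has little volume near the threshold, or has far more volume just beyond it, or causes harm. Disjointness of the leaves controls the second case.

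\subsection{Policy significance}
\begin{remark}\label{rem:free}
In the setting of Theorem \ref{thm:exact}, growing CART by $d$ more levels multiplies its error by $\frac12+o(1)$ and its number of leaves by $(2+o(1))^d$.
\end{remark}
The table compares this benchmark with Theorem \ref{thm:exact} for $\alpha=\frac12$ and $\gamma_m=1$. Constants are rounded and factors $(1+o(1))^d$ are omitted.
\begin{center}
\begin{tabular}{ll}
\toprule
Harm rate allowed & Factor in the number of leaves\\
\midrule
Unrestricted & at most $2^d$\\
$\epsilon\to0$ with $\log(1/\epsilon)=o(d)$ & $\big(2.86\sqrt{\log(1/\epsilon)}\big)^d$\\
Zero (strict dominance) & $\big(3.50\sqrt d\big)^d$\\
\bottomrule
\end{tabular}
\end{center}
In particular, fix any constant $C$ and allow $C^d$ times as many leaves as CART has. A policy that corrects a fixed share of CART's errors within this budget has a harm rate bounded away from zero as $d$ grows.

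\section{Further literature and conclusion}
\textbf{One-sided error}: \citet{kalai} study classifiers that must almost never make one type of error. Strict dominance imposes such a constraint inside each CART leaf, in a direction set by the leaf's label.

\textbf{Scope}: Our results concern population CART. The constant $280$ is not optimized, so Theorem \ref{thm:levels}(a) is informative only for large $d$. Theorem \ref{thm:levels}(b) is an average over thresholds. The exact price in Theorem \ref{thm:exact} is proved only for linear $\eta$, with the depth large relative to $d$.

\textbf{Conclusion}: A better final split can lower CART's misclassification rate, but its dominance guarantee cannot be extended to individuals in deep trees with many features. Dominance takes at least $d/3$ levels, and a substantial harmless gain takes $d^{d/2}e^{\pm O(d)}$ times as many leaves. A policymaker who needs a small tree must accept that some correct decisions will be reversed.

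\begin{thebibliography}{99}
\bibitem[Ball(1986)]{ball} K. Ball. Cube slicing in $\mathbb R^n$. \emph{Proc. Amer. Math. Soc.}, 97:465--473, 1986.
\bibitem[Blanc et al.(2019)]{blanc} G. Blanc, J. Lange and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. arXiv:1911.07375, 2019.
\bibitem[Efron(1965)]{efron} B. Efron. Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.}, 36:272--279, 1965.
\bibitem[Harris(1960)]{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.
\bibitem[Kalai et al.(2012)]{kalai} A. T. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. \emph{J. Comput. System Sci.}, 78:1481--1495, 2012.
\bibitem[Klusowski(2019)]{klus} J. M. Klusowski. Analyzing CART. arXiv:1906.10086, 2019.
\bibitem[Ledoux(2001)]{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
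\bibitem[Li and Wang(2026)]{li} H. Li and L. B. Wang. Policy targeting with binary classification trees: an application to rural hospital closures. arXiv:2609.13068, 2026.
\bibitem[Pr\'ekopa(1973)]{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem[Suzuki(2026)]{suzuki} H. Suzuki. Backward compatibility in tree-based explanations and enhanced CART algorithm. arXiv:2608.08674, 2026.
\bibitem[Tan et al.(2021)]{tan} Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.
\bibitem[Tr\"auble et al.(2021)]{trauble} F. Tr\"auble et al. Backward-compatible prediction updates: a probabilistic approach. arXiv:2107.01057, 2021.
\bibitem[Wang et al.(2025)]{wang} L. B. Wang, Z. Jiao and F. Wang. Policy-oriented binary classification: improving (KD-)CART final splits for subpopulation targeting. arXiv:2502.15072, 2025. Also in \emph{AISTATS}, 2026.
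\bibitem[Xu et al.(2026)]{xu} Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
\bibitem[Yan et al.(2021)]{yan} S. Yan et al. Positive-congruent training: towards regression-free model updates. \emph{CVPR}, 2021.
\end{thebibliography}

\appendix
\section{Mathematical appendix}\label{app}
We use five published results. Write $\Phi$ for the standard normal CDF and $\bar\Phi=1-\Phi$.
\begin{itemize}
\item \textbf{Gaussian concentration and isoperimetry} \citep{ledoux}. Let $Z$ be an $L$-Lipschitz function of a standard Gaussian vector, and let $u>0$. Then $\pr(Z>\ep Z+u)\le e^{-u^2/(2L^2)}$. If $\pr(Z>0)=\bar\Phi(a)$, then $\pr(Z>u)\le\bar\Phi(a+u/L)$.
\item \citet{harris}. Two bounded, coordinatewise nonincreasing functions of independent variables have nonnegative covariance.
\item \citet{ball}. If $U$ is uniform on a unit cube, the density of $\langle v,U\rangle$ is at most $\sqrt2/\|v\|_2$.
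\item \citet{prekopa}. If $U$ is uniform on a box, the CDF of $\sum_jU_j$ is log-concave.
\item \citet{efron}. If $U_1,\dots,U_d$ are independent with log-concave densities and $\phi$ is bounded and coordinatewise nonincreasing, then $\ep[\phi(U)\,|\,\sum_jU_j=s]$ is nonincreasing in $s$.
\end{itemize}

\subsection{Regular leaves and final levels}

\noindent{\bf Proof for Lemma \ref{lem:regular}.}
\begin{proof}
Balance bounds of this kind for population CART appear in \citet{klus}; we give a direct argument. Let $Q$ be a node on which $a_j\le|\partial_j\eta|\le\kappa_0a_j$ for all $j$, with $a_j>0$. For a node inside $Q$ with sides $h_j$, put $w_j=a_jh_j$ and $w_{\max}=\max_jw_j$.

Split feature $j$ at relative position $t$. The increasing affine map from the left child onto the right child moves every point forward in coordinate $j$, by $h_j/2$ on average. Hence $w_j/2\le|\mu_R-\mu_L|\le\kappa_0w_j/2$. CART's choice $(j,t)$ is at least as good as the midpoint of the widest feature, so $t(1-t)\kappa_0^2w_j^2\ge w_{\max}^2/4$. It follows that
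\[
w_j\ge w_{\max}/\kappa_0,\qquad \min(t,1-t)\ge\tau:=\tfrac12\Big(1-\sqrt{1-\kappa_0^{-2}}\Big)\ge\frac1{4\kappa_0^2}.
\]
Thus $w_j\ge\tau w_{\max}/\kappa_0$ after every split of feature $j$. This inequality persists down the tree, because $w_{\max}$ never increases. Once it holds for all $j$, the node is $(\kappa_0^2/\tau)$-regular. In case (b) it holds at the root, which proves (b).

For (a), first take $Q$ to be the root, with some finite $\kappa_0$. On a path of length $m$, some feature $j$ is split at least $m/d$ times. At its last split, $w_{\max}\le\kappa_0a_j(1-\tau)^{m/d-1}$. So the diameters of the nodes tend to zero uniformly. By uniform continuity, there is a depth at which every node $Q$ admits a constant $\kappa_0$ as close to $1$ as we wish. There are finitely many such $Q$, so by some later depth every feature has been split on every path below each of them. Finally, $\kappa_0^2/\tau\to2$ as $\kappa_0\to1$, and $\kappa_0=1$ for linear $\eta$.
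\end{proof}

\noindent\textbf{Normal form of a leaf.} In a $\kappa$-regular leaf, let $\zeta=(\eta-c)/w$ if the leaf is not targeted and $\zeta=(c-\eta)/w$ if it is. Rescale the leaf to $[0,1]^d$ and reflect coordinates so that $\zeta$ decreases in each. Then
\begin{equation}\label{eq:normal}
1\le-\partial_j\zeta\le\kappa\quad\text{for all }j,\qquad \ep\zeta\le0 .
\end{equation}
The set $\{\zeta=0\}$ is null. CART is wrong on $\{\zeta>0\}$ and right on $\{\zeta<0\}$. Inside the leaf, an $r$-level modification changes decisions on at most $2^r$ disjoint boxes, each of which restricts at most $r$ coordinates. If such a box causes no harm, its upper corner $y^\circ$ satisfies $\zeta(y^\circ)\ge0$ by continuity.

\medskip\noindent{\bf Proof for Theorem \ref{thm:none}.}
\begin{proof}
Take a changed box that restricts only the coordinates in $J$, where $|J|\le r$. Its upper corner has $y^\circ_j=1$ for $j\notin J$ and $y^\circ_j>0$ for $j\in J$. By \eqref{eq:normal}, every $y$ satisfies
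\[
\zeta(y)\ge\zeta(y^\circ)+\sum_{j\notin J}(1-y_j)-\kappa\sum_{j\in J}(y_j-y_j^\circ)_+ .
\]
Taking expectations gives
\[
\zeta(y^\circ)\le\frac\kappa2\sum_{j\in J}(1-y_j^\circ)^2-\frac{d-|J|}2<0,
\]
where the last step uses $\kappa|J|\le d-|J|$ and $y^\circ_j>0$. So the box causes harm.
\end{proof}

\noindent{\bf Proof for Corollary \ref{cor:third}.}
\begin{proof}
There is $\kappa>2$ such that every integer $r<d/3$ satisfies $r\le d/(\kappa+1)$. The first two claims now follow from Lemma \ref{lem:regular}(a) and Theorem \ref{thm:none}.

For the converse we may assume $r\le d$. With equal slopes, CART halves the features cyclically. At any depth $m\equiv d-r\pmod d$, a leaf has $r$ features that move $\eta$ by $2w$ and $d-r$ that move it by $w$, for some $w>0$. Let $c$ be the mean of one leaf, which is then not targeted. Restrict each of its $r$ wide features to the top fraction $\theta$ of its interval. On this box, $\eta-c\ge rw(1-2\theta)-(d-r)w/2$. This is positive for small $\theta$ because $3r>d$. Targeting the box takes $r$ levels and strictly dominates CART.
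\end{proof}

\noindent{\bf Proof for Remark \ref{rem:coin}.}
\begin{proof}
Here $\zeta=\ep\zeta+\sum_jv_j(\frac12-y_j)$ with $v_j\in[1,2]$. On a changed box that restricts only $J$, we have $\zeta\le r+T$ with $T=\sum_{j\notin J}v_j(\frac12-y_j)$. The variable $T$ is symmetric, and by Ball's theorem its density is at most $\sqrt{2/(d-r)}$. The harmed share of the box is at least $\pr(T<-r)\ge\frac12-r\sqrt{2/(d-r)}$. Sum over the boxes.
\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:levels}(a).}
\begin{proof}
It suffices to prove the bound in each leaf whose error volume $v=\pr(\zeta>0)$ is positive. Put $\zeta_0=\zeta(0)>0$, $\rho=2^{r/d}$ and $u=\zeta_0/(e^2\kappa\rho)$. By \eqref{eq:normal},
\begin{equation}\label{eq:sandwich}
\zeta_0-\kappa\sum_jy_j\le\zeta(y)\le\zeta_0-\sum_jy_j .
\end{equation}

\textbf{Step 1: errors with $\zeta\le u$.} Taking expectations in \eqref{eq:sandwich} gives $\zeta_0\le\kappa d/2$. The cube $[0,\zeta_0/(\kappa d))^d$ therefore lies in the leaf, and it consists of errors. So $v\ge(\zeta_0/(\kappa d))^d$. In a harmless box, $\zeta(y)\ge\sum_j(y^\circ_j-y_j)$. The part of the box with $\zeta\le u$ thus lies in a simplex of volume $u^d/d!$. The corrected errors with $\zeta\le u$ have volume at most
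\[
2^ru^d/d!\le(e\rho u/d)^d\le e^{-d}v .
\]

\textbf{Step 2: errors with $\zeta>u$.} We claim that $\pr(\zeta>u)\le2v\exp(-d/(280\kappa^4\rho^2))$. Together with Step 1, this proves the bound.

i. Suppose $\zeta_0\ge d/4$. Substituting $y_j=\Phi(G_j)$ makes $\zeta$ an $L$-Lipschitz function of a standard Gaussian vector, with $L=\kappa\sqrt{d/(2\pi)}$. If $v\ge1/2$, concentration and $\ep\zeta\le0$ give $\pr(\zeta>u)\le2ve^{-u^2/(2L^2)}$. If $v=\bar\Phi(a)<1/2$, isoperimetry gives the same bound, since $\bar\Phi(a+s)\le\bar\Phi(a)e^{-s^2/2}$ for $a,s\ge0$. Finally,
\[
\frac{u^2}{2L^2}\ge\frac{\pi d}{16e^4\kappa^4\rho^2}\ge\frac d{280\kappa^4\rho^2}.
\]

ii. Suppose $\zeta_0<d/4$. Let $s=1/(e^2\kappa^2\rho)<1/6$, and apply the increasing bijection $y_j\mapsto y_j+sy_j(1-y_j)$ of $[0,1]$ to each coordinate. On $\{\zeta>u\}$ we have $\sum_jy_j<\zeta_0$ by \eqref{eq:sandwich}, so the map lowers $\zeta$ by at most $\kappa s\zeta_0=u$. It therefore sends $\{\zeta>u\}$ into $\{\zeta>0\}$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its log-Jacobian on this set is
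\[
\sum_j\log\big(1+s(1-2y_j)\big)\ge s(d-2\zeta_0)-ds^2\ge ds/3 .
\]
Hence $\pr(\zeta>u)\le ve^{-ds/3}$, which implies the claim.
\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:levels}(b).}
\begin{proof}
Halve each leaf $r/d$ times along every feature, and relabel the pieces on which CART is wrong throughout. Then $H=0$. Neither the leaves nor the pieces depend on $c$.

Fix a leaf with mean $\mu$ and regularity scale $w$. CART misclassifies a point $x$ of the leaf for a set of thresholds of length $|\eta(x)-\mu|$. The point remains misclassified only if $c$ lies in the closed range of $\eta$ on its piece, which has length at most $\kappa wd2^{-r/d}$. It therefore suffices to show that $\ep|\eta-\mu|\ge w\sqrt d/6$ in the leaf.

Let $T=\sum_j(\frac12-y_j)$. Both $\zeta-T$ and ${\rm sign}(T)$ are coordinatewise nonincreasing. The inequalities of Harris and H\"older give
\[
\ep|\zeta-\ep\zeta|\ge{\rm Cov}(\zeta,{\rm sign}\,T)\ge\ep|T|\ge\frac{(\ep T^2)^{3/2}}{(\ep T^4)^{1/2}}\ge\frac{\sqrt d}6,
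\]
since $\ep T^2=d/12$ and $\ep T^4\le3(\ep T^2)^2$.
\end{proof}

\subsection{The exact price}
The lower bound in Theorem \ref{thm:exact} rests on a lemma about one box of arbitrary shape. Let $S(x)$ be $\sum_jx_j$ plus a constant. For a box $A\subset\mathbb R^d$ and $u>0$, define
\[
F(s)=\vol(A\cap\{S\le s\}),\qquad Z_A=\int_Ae^{-S/u}\,dx,
\]
and let $P_A$ be the distribution on $A$ with density $e^{-S/u}/Z_A$. Since $e^{-S/u}\ge e^{-1}$ on $\{S\le u\}$,
\begin{equation}\label{eq:FZ}
F(u)\le e\,Z_A\,P_A(S\le u).
\end{equation}

\begin{lemma}\label{lem:box}
Fix $\delta\in(0,1/4)$ and $p\in(0,1/2)$. There is $C=C(\delta,p)$ with the following property. Let $\xi\in(0,1]$ satisfy $\xi\sqrt d\ge C$, let $g>0$, and put $u=(1-3\delta)\xi gd/2$. If $F(u)\ge g^d$ and $P_A(S\le u)\ge p$, then
\[
F(0)\ge\frac p{4e}\,e^{-dI((1-\delta)\xi)}F(u).
\]
\end{lemma}

\noindent{\bf Proof for Lemma \ref{lem:box}.}
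\begin{proof}
\textbf{Outline}: Steps 1 and 2 show that
\begin{equation}\label{eq:tail}
P_A(S\le0)\ge\tfrac p2\,e^{-dI((1-\delta)\xi)},
\end{equation}
by applying Cram\'er's change of measure to the quantiles of the coordinates. Step 3 converts \eqref{eq:tail} into a bound on volumes. In this proof $o(1)$ refers to $C\to\infty$, which forces $d\to\infty$. We take $C\ge8$, so that $g\sqrt d\le u\le gd$.

Let $A$ have sides $\ell_j$. Measure coordinates $Y_j$ from its lower corner, so that $S=\sum_jY_j-\beta$ for some $\beta$. Under $P_A$ the $Y_j$ are independent, with densities $e^{-y/u}/k_j$ on $[0,\ell_j]$, where $k_j=u(1-e^{-\ell_j/u})\le u$. Moreover, $\ep Y_j\le\int_0^{\ell_j}e^{-y/u}dy=k_j$. If $\beta\ge2\sum_jk_j$, Markov's inequality gives $P_A(S\le0)\ge1/2$, and \eqref{eq:tail} holds. In Steps 1 and 2 we assume $\beta<2\sum_jk_j$.

\textbf{Step 1.} Put $k_j'=\min(k_j,g\sqrt d)$ and $K=\sum_jk'_j$. We show that $K\ge(1-o(1))gd$. We may assume $K<gd$. Then fewer than $\sqrt d$ indices have $k_j>k_j'$, and each of these has $k_j/k_j'\le u/(g\sqrt d)\le\sqrt d$. Also $\sum_jk_j/u\le\sqrt d+gd/u\le2\sqrt d$. By \eqref{eq:FZ} and the AM--GM inequality,
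\[
g^d\le eZ_A=e^{1+\beta/u}\prod_jk_j\le e^{1+4\sqrt d}\,d^{\sqrt d/2}\,(K/d)^d .
\]
Taking $d$th roots proves the claim.

\textbf{Step 2.} Write $Y_j=Q_j(V_j)$, where the $V_j$ are i.i.d.\ ${\rm Unif}[-1,1]$ and $Q_j$ is increasing. The density of $Y_j$ is at most $1/k_j$, so $Q_j'\ge k_j/2$. Put $\nu=(1-2\delta)\xi$. Choose $\lambda>0$ so that the distribution with density $e^{-\lambda v-\Lambda(\lambda)}$ relative to ${\rm Unif}[-1,1]$ has mean $-\nu$. This distribution is stochastically smaller than the uniform one. The quantile coupling thus gives i.i.d.\ variables $V_j'\le V_j$ with this distribution. Let $S'=\sum_jQ_j(V_j')-\beta$. Then
\[
S-S'\ge\Delta:=\tfrac12\sum_jk_j'(V_j-V_j').
\]
Each $V_j-V'_j$ lies in $[0,2]$ and has mean $\nu$, so its variance is at most $2\nu$. By Step 1,
\[
\ep\Delta=\frac{\nu K}2\ge(1-o(1))\frac{1-2\delta}{1-3\delta}\,u,\qquad
\frac{{\rm Var}\,\Delta}{(\ep\Delta)^2}\le\frac{2g\sqrt d}{\nu K}=o(1).
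\]
For large $C$, Chebyshev's inequality gives $\pr(\Delta<u)\le p/4$. It also gives
\[
\pr\Big(-\sum_jV'_j>(1-\delta)\xi d\Big)\le\frac1{\delta^2\xi^2d}\le\frac p4 .
\]
Since $\pr(S\le u)\ge p$, with probability at least $p/2$ we have both $S'\le0$ and $-\sum_jV_j'\le(1-\delta)\xi d$. On the set of such values of $V'$, the density of $V'$ relative to that of $V$ is at most
\[
\exp\big(d\{\lambda(1-\delta)\xi-\Lambda(\lambda)\}\big)\le e^{dI((1-\delta)\xi)}.
\]
So $V$ falls in this set with probability at least $\frac p2e^{-dI((1-\delta)\xi)}$, and then $S\le0$. This proves \eqref{eq:tail}.

\textbf{Step 3.} Let $\theta=F(0)/F(u)$. If $\theta>e^{-2}$, the lemma holds because $p/(4e)<e^{-2}$. Otherwise, log-concavity of $F$ gives $F(-su)\le\theta^sF(0)\le e^{-2s}F(0)$ for $s\ge0$. Hence
\[
\int_{A\cap\{S\le0\}}e^{-S/u}dx=F(0)+\int_0^\infty e^sF(-su)\,ds\le2F(0).
\]
By \eqref{eq:FZ}, $Z_A\ge F(u)/e$, so $P_A(S\le0)\le2e\theta$. Now apply \eqref{eq:tail}.
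\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:exact}.}
\begin{proof}
\textbf{Outline}: Step 1 computes CART's error and size. Step 2 proves the lower bound, and Step 3 constructs a tree that attains it. Write $\xi=\xi_d$ and $\epsilon=\epsilon_d$. Since $dI(\xi)\to\infty$ and $I(x)\sim3x^2/2$, we have $\xi\sqrt d\to\infty$.

Reflect and rescale the features so that the domain is $\prod_j[0,a_j]$, with $a_j>0$, and $S=\eta-c$ equals $\sum_jx_j$ plus a constant. We measure $R_m$, $B$ and $H$ by volume in these coordinates, which does not change their ratios. Let $f$ be the density of $S$ under volume. It is bounded and continuous, and $f_0:=f(0)>0$.

\textbf{Step 1: CART.} In a node with sides $w_j$, splitting feature $j$ at relative position $t$ has gain $t(1-t)w_j^2/4$. So CART always halves a longest side, and the nodes at depth $m$ form a grid with common sides $w_1,\dots,w_d$. Let $\bar w$ be their geometric mean, and put
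\[
D=\sum_jw_j,\qquad\sigma^2=\frac1{12}\sum_jw_j^2,\qquad\text{so that}\quad\sigma=\gamma_m\bar w\sqrt{d/12}.
\]
Write $S=M+W$, where $M$ is the value of $S$ at the center of the grid cell. Then $\pi_m=\mathbbm 1\{M>0\}$ is coordinatewise nondecreasing. The position within the cell is independent of $M$, and $W$ is a sum of independent ${\rm Unif}[-w_j/2,w_j/2]$ variables.

For $d\ge4$, we choose $m_0(d)$ so that the following hold for all $m\ge m_0(d)$:
\begin{enumerate}
\item[(i)] $\max_jw_j\le2\min_jw_j$;
\item[(ii)] $\int f(s)e^{-|s|/u}ds\le3f_0u$ for all $0<u\le D$;
\item[(iii)] $\big|\vol\{y\le M<y+w_1\}-f_0w_1\big|\le f_0w_1/d$ for all $|y|\le2D$;
\item[(iv)] $N_m\le9f_0D/\bar w^d$.
\end{enumerate}
Property (i) follows from Lemma \ref{lem:regular}. Property (ii) holds because $D\to0$ as $m\to\infty$ and $f$ is bounded and continuous.

For (iii), write $M=M_1+M'$, where $M_1$ is the first coordinate of the center. It is independent of $M'$ and uniform on $a_1/w_1$ points with spacing $w_1$. So
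\[
\pr(y\le M<y+w_1)=\frac{w_1}{a_1}\,\pr\big(y-a_1+\tfrac{w_1}2\le M'<y+\tfrac{w_1}2\big).
\]
As $m\to\infty$, $M'$ converges uniformly to $S-x_1$, which has no atoms. The last probability thus tends to $\pr(-a_1\le S-x_1\le0)$, uniformly over $|y|\le2D$. This limit is $a_1$ times the probability density of $S$ at $0$, which gives (iii).

For (iv), call a node \emph{mixed} if $S$ changes sign in it. Let $D_\ell$ and $\bar w_\ell$ be the values of $D$ and $\bar w$ at depth $\ell$. The mixed nodes at depth $\ell$ lie in $\{|S|\le D_\ell\}$, so for large $\ell$ there are at most $U_\ell=3f_0D_\ell/\bar w_\ell^d$ of them. By (i), $U_{\ell+1}\ge2(1-1/d)U_\ell\ge\frac32U_\ell$ for large $\ell$. Now $N_m$ is one plus the number of mixed nodes of depth less than $m$. It is therefore at most $2U_m$ plus a term that does not depend on $m$, and hence at most $3U_m$ for large $m$.

From here on $m\ge m_0(d)$, and $o(\cdot)$ refers to $d\to\infty$. Let $T$ be a function of the position within the cell, with a symmetric distribution, $|T|\le D$ and $\ep|T|\le\sigma$. For $u\ge0$, define
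\[
\Psi(T,u)=\vol\{M\le0,\ M+T>u\}+\vol\{M>0,\ M+T<-u\}.
\]
Given $T$, the two events confine $M$ to intervals in $[-D,D]$ of lengths $(T-u)_+$ and $(-T-u)_+$. Approximate these from inside and outside by unions of intervals of length $w_1$. By (i), $w_1=O(\sigma/\sqrt d)$. Property (iii) then gives
\begin{equation}\label{eq:Psi}
\Psi(T,u)=2f_0\big(\ep(T-u)_++o(\sigma)\big).
\end{equation}
By (i) and the central limit theorem, $W/\sigma$ converges in distribution to a standard normal. It has unit variance, so it is uniformly integrable. For fixed $z\ge0$ we obtain
\begin{equation}\label{eq:R}
\Psi(W,z\sigma)=2f_0\sigma(\psi(z)+o(1)),\qquad R_m=\Psi(W,0)=2f_0\sigma(\psi(0)+o(1)).
\end{equation}
Up to a null set, all errors lie in mixed cells, so $N_m\ge R_m/\bar w^d$. Together with (iv) and $D\le\sqrt{12d}\,\sigma$, this gives
\begin{equation}\label{eq:N}
N_m=e^{o(d)}R_m/\bar w^d .
\end{equation}

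\textbf{Step 2: lower bound.} Fix $z>z_\alpha$ and $\delta\in(0,1/4)$. Fix $p\in(0,1/2)$ so small that
\begin{equation}\label{eq:p}
\psi(z)+3epz<\alpha\psi(0).
\end{equation}
Put $u=z\sigma$, which is at most $D$ for large $d$. Define $g$ by $u=(1-3\delta)\xi gd/2$. Take any labeled partition into $n$ boxes with $B\ge\alpha R_m$ and harm rate at most $\epsilon$. Then $H\le2\epsilon B\le2\epsilon R_m$.

CART's errors with $|S|>u$ have volume $\Psi(W,u)$. It remains to bound the corrected errors with $|S|\le u$. For a targeted box $A$, let
\[
b_A=\vol(A\cap\{\pi_m=0,\ 0<S\le u\}),\qquad h_A=\vol(A\cap\{\pi_m=0,\ S\le0\}).
\]
Thus $b_A$ is the volume of such corrected errors in $A$, and $h_A$ is the harm in $A$. There are three cases.

i. If $F(u)<g^d$, then $b_A\le g^d$.

ii. If $P_A(S\le u)<p$, then $P_A(S>0)\ge1/2$. By \eqref{eq:FZ},
\[
b_A\le epZ_A\le2ep\int_{A\cap\{S>0\}}e^{-S/u}dx\le2ep\int_Ae^{-|S|/u}dx .
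\]

iii. Otherwise Lemma \ref{lem:box} applies, for large $d$. Under the uniform distribution on $A$, Efron's theorem shows that $q(s)=\pr(\pi_m=0\,|\,S=s)$ is nonincreasing. Since $h_A=\int_{s\le0}q\,dF$ and $b_A=\int_{0<s\le u}q\,dF$, we get $b_AF(0)\le h_AF(u)$. Hence
\[
b_A\le\frac{4e}p\,e^{dI((1-\delta)\xi)}h_A .
\]

The same three bounds hold for untargeted boxes. To see this, replace $x$, $S$ and $\pi_m$ by $-x$, $-S$ and $1-\pi_m$, which preserves the monotonicity used in case iii.

We now sum over all boxes. They are disjoint, so by property (ii) the boxes in case ii contribute at most $6epf_0u$. If $\epsilon>0$, convexity of $I$ gives $e^{dI((1-\delta)\xi)}\le\epsilon^{-(1-\delta)}$, so case iii contributes at most $(8e/p)\epsilon^\delta R_m=o(R_m)$. If $\epsilon=0$, it contributes nothing, because $H=0$ and $I(1-\delta)<\infty$. Therefore
\[
\alpha R_m\le\Psi(W,u)+ng^d+6epf_0u+o(R_m).
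\]
By \eqref{eq:R} and \eqref{eq:p}, $ng^d/R_m$ is bounded away from zero. By \eqref{eq:N},
\[
\Big(\frac n{N_m}\Big)^{1/d}\ge(1-o(1))\frac{\bar w}g=(1-o(1))(1-3\delta)\frac{\sqrt{3d}\,\xi}{\gamma_mz}.
\]
Letting $\delta\downarrow0$ and $z\downarrow z_\alpha$ proves the lower bound.

\textbf{Step 3: upper bound.} Fix $z\in(0,z_\alpha)$. Put $u=z\sigma$ and $g=2u/(\xi d)$. Then $\bar w/g=\sqrt{3d}\,\xi/(\gamma_mz)\to\infty$, and so $\min_jw_j/g\to\infty$ by (i). Start from the stopped CART tree. Divide each mixed leaf into $\lceil w_j/g\rceil$ equal slices along each feature $j$. The new tree has at most
\[
N_m\prod_j\lceil w_j/g\rceil=N_m\left((1+o(1))\frac{\sqrt{3d}\,\xi}{\gamma_mz}\right)^d
\]
leaves. Write $W=W_1+W_2$, where $M+W_1$ is the value of $S$ at the center of the piece. Given the piece, $W_2=\frac12\sum_j\ell_jV_j$, with $\ell_j\le g$ and $V_j$ i.i.d.\ ${\rm Unif}[-1,1]$. Reverse CART's label on a piece if $M\le0$ and $M+W_1>u$, or if $M>0$ and $M+W_1<-u$. These conditions can hold only in mixed cells, so the changed volume is $B+H=\Psi(W_1,u)$.

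By Chernoff's bound and the monotonicity of $\Lambda$ on $[0,\infty)$, the harmed share of a relabeled piece is at most
\[
\pr(W_2\ge u)\le\inf_{\lambda\ge0}e^{-\lambda\xi d+d\Lambda(\lambda)}=e^{-dI(\xi)}=\epsilon .
\]
When $\epsilon=0$, this share is zero because $|W_2|\le gd/2=u$. So the harm rate is at most $\epsilon$.

Finally, $\ep|W_2|\le g\sqrt{d/12}=o(\sigma)$. By \eqref{eq:Psi} and \eqref{eq:R},
\[
B\ge(1-\epsilon)\Psi(W_1,u)=\Big(\frac{\psi(z)}{\psi(0)}+o(1)\Big)R_m\ge\alpha R_m
\]
for large $d$. Letting $z\uparrow z_\alpha$ completes the proof.
\end{proof}

\noindent{\bf Proof for Remark \ref{rem:free}.}
\begin{proof}
By property (i), halving a longest side turns it into a shortest one. After $d$ levels, the multiset of sides has therefore been halved, and so have $\sigma$ and $\bar w$. The claim follows from \eqref{eq:R} and \eqref{eq:N}.
\end{proof}

\end{document}
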